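# NONEXISTENCE AND BEHAVIOR OF SOLUTIONS FOR COERCIVE QUASILINEAR SYSTEMS OVER PRODUCTS OF SETS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the Dirichlet problem for $\Delta u+\operatorname{div}B(x,Du)=0$ on a plane rectangle, where $B$ is smooth and bounded with all its derivatives. This is a coercive variational inequality over a product of sets, and it is solvable if the Lipschitz constant of $B$ in $Du$ is at most $1$. For every larger bound we construct a system of two equations with no weak solution. With three equations, $B$ can be independent of $x$ and each equation uniformly elliptic in its own unknown. For such systems depending on a real parameter, the possible sets of solvable parameter values are exactly the analytic (Suslin) sets. The examples have no potential and do not satisfy the Legendre–Hadamard condition.

*Mathematics subject classification (2020):* 47J20, 35J62, 35A01, 49J40.

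*Keywords and phrases:* variational inequality over a product of sets; quasilinear system; nonexistence of weak solutions; analytic set.

## 1. Introduction

Existence theorems for variational inequalities over products of sets in infinite dimensions combine continuity and coercivity with some form of generalized monotonicity (see [1], [6]). Inoan [6] obtained existence for C-pseudomonotone mappings and studied the closedness and Hölder continuity of the solution mapping. For abstract operators an extra hypothesis is needed, as Kakutani's fixed point free map of the Hilbert ball shows [7].

Pseudomonotonicity [3] was, however, modeled on the divergence form operators of Leray and Lions [12], and for these the need is much less clear. The usual theorems for systems assume monotonicity, quasimonotonicity or a variant (see [5], [11]). But where monotonicity fails, convex integration often produces infinitely many weak solutions, both for stationary systems ([13], [14]) and for diffusion problems ([10], [17]). Examples of integrals without minimizers do not decide the matter, since they do not exclude other critical points. We know of no earlier example of a continuous coercive system $\operatorname{div}A(Du)=0$, of standard growth, whose Dirichlet problem has no weak solution.

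We give such an example in Theorem 6. It is a smooth bounded perturbation of the vector Laplacian on a plane rectangle, with three unknowns and quadratic boundary data. Two unknowns suffice if the perturbation may depend on $x$. We then determine the possible sets of solvable parameter values (Theorem 11), and show that a solution which exists and is unique for every parameter can be weakly discontinuous everywhere (Theorem 12).

The construction reduces the system exactly to one discontinuous scalar equation. It uses a response whose frequency tends to infinity as a scalar signal approaches a threshold. This idea comes from games with a continuum of players ([9], [15]), where nonlocal payoffs can be prescribed. Here the signal must be produced by a local, smooth, coercive operator, and all other weak solutions must be excluded.

## 2. A nonexistence result

Let $\Omega=(-2,2)\times(-1,1)$. We write $C_b^\infty$ for the smooth maps that are bounded together with each derivative. Matrices $P\in\mathbb R^{n\times2}$ have rows $P_i$ and the Euclidean scalar product $P:P'$. For a map $B=B(x,P)$ of class $C_b^\infty$ with values in $\mathbb R^{n\times2}$, put $\operatorname{Lip}B=\sup\|D_PB\|$.

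Given $\varphi\in H^1(\Omega)^n$, let $K_i=\varphi_i+H_0^1(\Omega)$, $K=\prod_iK_i$ and
$$\langle F_i(u),w\rangle=\int_\Omega\big(\nabla u_i+B_i(x,Du)\big)\cdot\nabla w\,dx .$$
We consider the problem
$$\text{find } u\in K\ \text{ such that }\ \sum_{i=1}^n\langle F_i(u),w_i-u_i\rangle\geqslant0,\quad\forall\,w\in K. \tag{VI}$$
Its solutions are the weak solutions of $\Delta u+\operatorname{div}B(x,Du)=0$ with boundary data $\varphi$.

The operator $F$ is Lipschitz and coercive on $K$, so it satisfies the hypotheses of [6, Theorem 6] other than C-pseudomonotonicity. If $\operatorname{Lip}B\leqslant1$, then $F$ is monotone and (VI) is solvable [4].

We fix the following objects:

- an odd function $h\in C^\infty(\mathbb R)$ with $0\leqslant h'\leqslant2$, $h=0$ on $[-1,1]$ and $h(s)=s$ for $|s|\geqslant3$;
- the functions $\chi(s)=s-h(s)$ and $H(p)=h(|p|)p/|p|$, $p\in\mathbb R^2$, with $H(0)=0$;
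- a smooth $\kappa:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac14,\infty)$;
- a nonzero $\psi\in C_c^\infty(\frac12,1)$ and the continuous linear functional
$$\ell(v)=\frac12\int_{\Omega\cap\{x_1>1\}}\psi(x_2)\,\partial_1v\,dx,\qquad v\in H^1(\Omega);$$
- the middle-thirds Cantor set $\mathcal C$ of the interval $[2,3]$.

The first lemma turns a rough source in the left part of $\Omega$ into a bounded function of one variable in the right part.

LEMMA 1. *There exist $C_0>0$ and a harmonic function $Z\not\equiv0$ on $\Omega\cap\{x_1<0\}$ with the following property. For each $\rho\in L^2(\Omega)$ vanishing for $x_1>-\frac14$, there is $v_\rho\in H_0^1(\Omega)$ such that*
$$\int_\Omega\big(\partial_1v_\rho\,\partial_1w+\kappa(x_1)\,\partial_2v_\rho\,\partial_2w\big)=\int_\Omega\rho\,\partial_1w,\quad\forall\,w\in H_0^1(\Omega),\tag{1}$$
*and:*

*(i) $|\nabla v_\rho|\leqslant C_0\|\rho\|_2$ for $x_1>0$,*

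*(ii) for $x_1>\frac14$, $\partial_1v_\rho$ is a continuous function of $x_2\in[-1,1]$ alone,*

*(iii) $\ell(v_\rho)=\int Z\rho\,dx$.*

*Proof.* Let $\lambda_k=k\pi/2$ and $e_k(x_2)=\sin\lambda_k(x_2+1)$, $k\geqslant1$. Expand $\rho=\sum\rho_k(x_1)e_k(x_2)$ and $\psi=\sum\psi_ke_k$ in this orthonormal basis. Let $v_k\in H_0^1(-2,2)$ solve
$$-(v_k'-\rho_k)'+\lambda_k^2\kappa v_k=0.\tag{2}$$
Testing with $v_k$ gives
$$\int_{-2}^2\big(v_k'^2+\lambda_k^2\kappa v_k^2\big)\leqslant\|\rho_k\|_2^2,\qquad |v_k|\leqslant2\|\rho\|_2.\tag{3}$$

On $[-\frac14,2]$ we have $v_k''=\lambda_k^2\kappa v_k$ and $v_k(2)=0$. Hence $v_k$ or $-v_k$ is nonnegative, nonincreasing and convex there. Since $\kappa=1$ on $[-\frac14,0]$,
$$|v_k(-\tfrac14)|=|v_k(0)|\cosh(\lambda_k/4)+\lambda_k^{-1}|v_k'(0)|\sinh(\lambda_k/4).$$
It follows that
$$\lambda_k|v_k|+|v_k'|\leqslant\frac{2\lambda_k\|\rho\|_2}{\sinh(\lambda_k/4)}\quad\text{on }[0,2].\tag{4}$$
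By (3) for $x_1<0$ and (4) for $x_1>0$, the series $v_\rho=\sum v_ke_k$ converges in $H_0^1(\Omega)$. It satisfies (1) for test functions of the form $\xi(x_1)e_k(x_2)$, hence for all. Estimate (4) gives (i). It also gives (ii), because each $v_k$ is affine on $[\frac14,2]$.

Let $\zeta_k''=\lambda_k^2\kappa\zeta_k$, with $\zeta_k(-2)=0$ and $\zeta_k(2)=1$. Multiplying (2) by $\zeta_k$ and integrating by parts, we get $v_k'(2)=-\int\rho_k\zeta_k'$. For $x_1\leqslant0$,
$$\zeta_k(x_1)=\zeta_k(0)\frac{\sinh\lambda_k(x_1+2)}{\sinh2\lambda_k},\qquad0<\zeta_k(0)<1 .$$
So $Z=-\frac12\sum\psi_k\zeta_k'(x_1)e_k(x_2)$ converges uniformly for $x_1\leqslant-\delta$, for each $\delta>0$. It is harmonic, and it is not identically zero because $\psi\neq0$. Finally, $\ell(v_\rho)=\frac12\sum\psi_kv_k'(2)=\int Z\rho$. □

LEMMA 2. *Let $T:\mathbb R^d\to\mathbb R$ be continuous. Suppose that, for each compact interval $J$ disjoint from $\mathcal C$, $T$ is smooth on $T^{-1}(\operatorname{int}J)$ and each of its derivatives is bounded there. Then, for each $\delta>0$, there is a smooth strictly increasing $\theta:\mathbb R\to\mathbb R$ with $\theta\circ T\in C_b^\infty$ and $|D(\theta\circ T)|\leqslant\delta$.*

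*Proof.* Choose smooth nondecreasing functions $\theta_j$, $j\geqslant1$, such that each $\theta_j'$ is supported in the interior of such an interval and the sets $\{\theta_j'>0\}$ cover $\mathbb R\setminus\mathcal C$. The function $\theta_j\circ T$ is locally constant outside $T^{-1}(\operatorname{supp}\theta_j')$, so it belongs to $C_b^\infty$. Take $\theta=\sum\varepsilon_j\theta_j$, where $\varepsilon_j>0$ and
$$\varepsilon_j\big(\|\theta_j\|_{C^j}+\|\theta_j\circ T\|_{C^j}\big)\leqslant2^{-j}\delta .$$
It is strictly increasing because $\mathcal C$ is nowhere dense. □

To use the construction again in Section 3, we allow it to depend on a parameter $\mu\in\mathbb R$.

DEFINITION 3. A sequence of functions $c_j=c_j(\mu,\tau)$ in $C_b^\infty(\mathbb R^2)$ is called *admissible* if $\sum_j|c_j|$ is bounded and, for each compact interval $J$ disjoint from $\mathcal C$, all but finitely many $c_j$ vanish on $\mathbb R\times J$.

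The sum $\sum c_j^2$ may be discontinuous at points of $\mathbb R\times\mathcal C$.

LEMMA 4. *Let $(c_j)$ be admissible and $\varepsilon>0$. There exist a map $B=B(\mu,x,P)$ of class $C_b^\infty$ on $\mathbb R\times\mathbb R^2\times\mathbb R^{2\times2}$ and a continuous linear functional $\Lambda$ on $H^1(\Omega)^2$ such that:*

*(a) $\operatorname{Lip}B\leqslant1+\varepsilon$,*

*(b) for $i=1,2$, with the other variables fixed, $P_i\mapsto P_i+B_i(\mu,x,P)$ is the gradient of a convex function,*

*(c) for each $\mu$, $\Lambda$ maps the solution set of (VI), with $\varphi=0$, bijectively onto*
$$\Big\{\tau\in\mathbb R\ \Big|\ \tau=\sum_jc_j(\mu,\tau)^2\Big\}.\tag{5}$$

*Proof.* *Step 1: the oscillating profiles.* We also use the coordinates $y=x_1-x_2$, $t=x_2$, in which
$$\partial_y=\partial_1,\qquad\partial_t=\partial_1+\partial_2,\qquad dx=dy\,dt .$$
Take $\omega\in C_c^\infty(-\frac14,\frac14)$ with $\omega=1$ on $[-\frac18,\frac18]$. On the support of $\omega(y)\psi(t)$ we have $x_1>\frac14$. On
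$$V=\{|y|<\tfrac18,\ -1<t<-\tfrac12\}\subset\Omega$$
we have $x_1<-\frac14$ and $\omega(y)=1$.

Since $Z$ is real analytic and nonzero, we can choose $b\in C_c^\infty(V)$ and a nonempty open set $V_0\subset V$ on which $b=1$ and $Z\neq0$. For a large integer $N$ there is $m\in C_c^\infty(V_0)$ such that
$$\int m(x)\Phi(y)\,dx=2\operatorname{mean}(\Phi)$$
for every continuous $\Phi$ of period $2\pi/N$. Indeed, take $m=m_1(y)m_2(t)$, where $m_1$ is a mollified indicator function of an interval of length $2\pi/N$ and $m_2$ is suitably normalized.

Choose distinct positive multiples $N_j$ of $N$ with $\|\partial_tb\|_\infty\sum\|c_j\|_{C^1}/N_j\leqslant\frac12$, and put
$$U(\mu,x,\tau)=b(x)\sum_jc_j(\mu,\tau)\frac{\sin N_jy}{N_j}.$$
Let $L\geqslant1$ be a bound for $\sum|c_j|$. For fixed $(\mu,\tau)$, the function $U$ belongs to $C_c^1(V)$, with gradient bounded independently of $(\mu,\tau)$. On $V_0$ we have $\partial_1U=\sum c_j\cos N_jy$. Thus
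$$|\partial_1U|\leqslant L\ \text{ on }V_0,\qquad\int m\,(\partial_1U)^2dx=\sum_jc_j(\mu,\tau)^2.\tag{6}$$

The function $\partial_tU=(\partial_tb)\sum c_jN_j^{-1}\sin N_jy$ is jointly continuous and $\frac12$-Lipschitz in $\tau$. Therefore the equation
$$T+\partial_tU(\mu,x,T)=s\tag{7}$$
defines a continuous function $T=T(\mu,x,s)$, strictly increasing in $s$. Where $T$ lies in the interior of a compact interval disjoint from $\mathcal C$, the sum in (7) is finite. By the implicit function theorem, $T$ is smooth with bounded derivatives there.

*Step 2: the system.* Take $\Sigma\in C_c^\infty(\mathbb R)$ with $\Sigma(s)=s^2$ for $|s|\leqslant L$. Put $m_0=m/Z\in C_c^\infty(V_0)$ and $C_1=C_0\|m_0\|_2\|\Sigma\|_\infty$. For $\gamma\in C[-1,1]$ with $|\gamma|\leqslant C_1$, define
$$\tau_\gamma=\frac12\int_{-1}^1\psi\gamma,\qquad w_\gamma(x)=\omega(y)\int_{-1}^t(\tau_\gamma-\psi\gamma)\,dt'+U(\mu,x,\tau_\gamma).\tag{8}$$
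Then $w_\gamma\in C^1(\overline\Omega)$ vanishes on $\partial\Omega$, and its gradient is bounded independently of $\gamma$ and $\mu$. Fix $\alpha>0$ so that $\alpha|\nabla w_\gamma|\leqslant1$ for all such $\gamma$ and all $\mu$. Then fix $\beta>0$ with
$$\beta C_1\leqslant1,\qquad\beta\alpha^{-1}\|m_0\|_\infty\|\Sigma'\|_\infty\leqslant\varepsilon/2 .$$

For a matrix $P$ with rows $p,q$, put
$$s(x,P)=\alpha^{-1}(p_1+p_2)+\beta^{-1}\omega(y)\psi(t)\chi(q_1).$$
Its derivatives of positive order are bounded, so Lemma 2 applies to $T(\mu,x,s(x,P))$. Let $\theta$ be given by that lemma with $\delta=\varepsilon/4$. Define $B=A-P$, where $A$ has the rows
$$\begin{aligned}
A_1&=H(p)+\theta\big(T(\mu,x,s(x,P))\big)\,(1,1),\\
A_2&=\big(q_1-\beta m_0(x)\Sigma(p_1/\alpha),\ \ \kappa(x_1)q_2+(1-\kappa(x_1))h(q_2)\big).
\end{aligned}\tag{9}$$

Since $H(p)-p$ and $\chi$ have compact support, $B\in C_b^\infty$. If the terms containing $\theta$ and $\Sigma$ are omitted, $D_PA$ is symmetric with eigenvalues in $[0,2]$. Each of these two terms has $P$-derivative of norm at most $\varepsilon/2$. This proves (a). Property (b) follows from (9), as $h$, $\theta$ and $T(\mu,x,\cdot)$ are nondecreasing.

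*Step 3: the second equation.* Let $u_1\in H_0^1(\Omega)$ be arbitrary and put
$$\rho=\beta m_0\Sigma(\partial_1u_1/\alpha).\tag{10}$$
By Lemma 1(i), $|\nabla v_\rho|\leqslant\beta C_1\leqslant1$ for $x_1>0$. Hence $(1-\kappa)h(\partial_2v_\rho)=0$ in $\Omega$, and (1) shows that $u_2=v_\rho$ solves $\operatorname{div}A_2=0$.

If $v\in H_0^1(\Omega)$ is another solution, subtract the equations and test with $v-v_\rho$. Since $h$ is nondecreasing, $\int|\partial_1(v-v_\rho)|^2\leqslant0$, so $v=v_\rho$. By Lemma 1(iii),
$$\beta^{-1}\ell(v_\rho)=\int m\,\Sigma(\partial_1u_1/\alpha)\,dx.\tag{11}$$

*Step 4: the first equation.* Let $u_2=v_\rho$, for any $\rho$ of the form (10). By Lemma 1, $\partial_1u_2=\beta\gamma(x_2)$ for $x_1>\frac14$, with $\gamma$ continuous and $|\gamma|\leqslant C_1$. Put $\tau=\tau_\gamma=\beta^{-1}\ell(u_2)$. We show that, for this $u_2$, the only solution of $\operatorname{div}A_1=0$ in $H_0^1(\Omega)$ is $\alpha w_\gamma$.

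For the pair $(\alpha w_\gamma,u_2)$ the term $H$ vanishes, and
$$s=\partial_tw_\gamma+\omega\psi\gamma=\omega(y)\tau+\partial_tU(\mu,x,\tau).$$
We have $\omega=1$ on $V$, while $\partial_tU(\mu,x,\cdot)=0$ for $x\notin V$. So (7) gives $T=\omega(y)\tau$ throughout $\Omega$. Therefore $A_1=\theta(\omega(y)\tau)(1,1)$, which is divergence free.

If $w\in H_0^1(\Omega)$ is another solution, subtract the equations and test with $w-\alpha w_\gamma$. The map $H$ is monotone and $s\mapsto\theta(T(\mu,x,s))$ is strictly increasing. It follows that $\partial_t(w-\alpha w_\gamma)=0$ a.e. The Poincaré inequality in the direction $(1,1)$ gives $w=\alpha w_\gamma$.

We also note that, by (8),
$$\partial_1w_\gamma=\partial_1U(\mu,\cdot,\tau)\quad\text{on }V.\tag{12}$$

*Step 5: the coupled system.* Put $\Lambda u=\beta^{-1}\ell(u_2)$. Let $u$ solve (VI) and let $\tau=\Lambda u$. Steps 3 and 4 give $u_2=v_\rho$ and $u_1=\alpha w_\gamma$. By (11), (12) and (6), $\tau$ belongs to the set (5). Moreover,
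$$\rho=\beta m_0\big(\partial_1U(\mu,\cdot,\tau)\big)^2.\tag{13}$$
So $\tau$ determines $\rho$, hence $u_2$, hence $u_1$.

Conversely, let $\tau$ belong to (5). Define $\rho$ by (13); this is (10) for the function $\alpha U(\mu,\cdot,\tau)$. Put $u_2=v_\rho$. By (11) and (6), $\beta^{-1}\ell(u_2)=\tau$. Let $u_1=\alpha w_\gamma$ be given by Step 4, so that the first equation holds. By (12), inserting $u_1$ in (10) returns the same $\rho$. Hence the second equation holds as well. □

We next remove the dependence on $x$ and move the parameter into the boundary data. For $B=B(P)$, consider the condition
$$\big(P-P'+B(P)-B(P')\big):(P-P')\geqslant\tfrac18|P-P'|^2\quad\text{if }P,P'\text{ differ in only one row.}\tag{E}$$
It says that each equation is uniformly elliptic in its own unknown. In particular, $F_i$ is then strongly monotone with respect to $u_i\in K_i$.

LEMMA 5. *Let $B$ be as in Lemma 4, with $\varepsilon\leqslant\frac1{16}$. There exist a map $\widetilde B=\widetilde B(P)$ of class $C_b^\infty$ on $\mathbb R^{4\times2}$ and polynomial maps $\varphi^0,\varphi^1$ of degree at most $2$ such that:*

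*(a) $\widetilde B$ satisfies (E) and $\operatorname{Lip}\widetilde B\leqslant1+2\varepsilon$,*

*(b) a continuous linear map, independent of $\mu$, takes the solutions for $\widetilde B$ with data $\varphi^0+\mu\varphi^1$ bijectively onto the solutions for $B(\mu,\cdot,\cdot)$ with data $0$.*

*If $B$ does not depend on $\mu$, the same holds with three equations and $\varphi^1=0$.*

*Proof.* Write $Q\in\mathbb R^{4\times2}$ as $(P,r,z)$, where $P$ consists of the first two rows. For $\delta>0$ put
$$\widehat B(Q)=\big(B(\delta z_1,(\delta r_2,\delta r_1),P),\,0,\,0\big),\qquad\widehat\varphi=(0,\,0,\,x_1x_2/\delta,\,\mu x_1/\delta).$$
The last two components of a solution are harmonic, so they coincide with those of $\widehat\varphi$. The first two equations then become the system for $B(\mu,\cdot,\cdot)$.

Let $C$ be a Lipschitz constant of $B$ in $(\mu,x)$, and take $C\delta\leqslant\varepsilon$. Then $\operatorname{Lip}\widehat B\leqslant1+2\varepsilon$ and
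$$\big(Q-Q'+\widehat B(Q)-\widehat B(Q')\big):(Q-Q')\geqslant|r-r'|^2-2\varepsilon|Q-Q'|^2.$$

Let $O$ be an orthogonal $4\times4$ matrix whose third row is $\frac12(1,1,1,1)$. Put $\widetilde B(Q)=O^{\mathsf T}\widehat B(OQ)$ and $\varphi^0+\mu\varphi^1=O^{\mathsf T}\widehat\varphi$. If $Q-Q'$ has only one nonzero row, the third row of $O(Q-Q')$ has norm $\frac12|Q-Q'|$. This gives (E). The map in (b) sends $u$ to the first two components of $Ou$.

If $B$ does not depend on $\mu$, omit the fourth component and use the row $(1,1,1)/\sqrt3$. □

THEOREM 6. *For each $\varepsilon>0$, there is $B\in C_b^\infty$ with $\operatorname{Lip}B\leqslant1+\varepsilon$ for which (VI) has no solution. One can require either of the following:*

*(a) $n=2$, $\varphi=0$, and each map $P_i\mapsto P_i+B_i(x,P)$ is the gradient of a convex function,*

*(b) $n=3$, $\varphi$ is a quadratic polynomial map, and $B$ is independent of $x$ and satisfies (E).*

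*Proof.* Cover $(-\infty,2)$ by the intervals $(-\infty,1)$ and $(2-2^{2-j},2-2^{-j})$, $j\geqslant1$. Each point lies in at most two of them. Normalizing a subordinate partition of unity, we obtain functions $d_j\in C_b^\infty(\mathbb R)$, supported in these intervals, with
$$\sum_jd_j(\tau)^2=\begin{cases}2,&\text{for }\tau<2,\\0,&\text{for }\tau\geqslant2.\end{cases}\tag{14}$$
The sequence is admissible, since the supports accumulate only at $2\in\mathcal C$. The equation $\tau=\sum d_j(\tau)^2$ has no solution. Lemma 4, with $\mu=0$ fixed, gives (a). Starting from a smaller $\varepsilon$ and applying Lemma 5 gives (b). □

REMARK 7. In case (a), (VI) is the Nash equilibrium problem for two smooth integral functionals on $H_0^1(\Omega)^2$. Each is convex and coercive in its player's own variable, and there is no equilibrium. In both cases $B$ can be made as small as we wish in the supremum norm: replace it by $\lambda B(x,P/\lambda)$ and $\varphi$ by $\lambda\varphi$.

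REMARK 8. There is no such example on an interval. Let $\Omega=(0,1)$, let $B$ be bounded and continuous, and let $a=\varphi(1)-\varphi(0)$. By Brouwer's theorem, the compact sets
$$\Gamma(x,c)=\{P\in\mathbb R^n\mid P+B(x,P)=c\}$$
are nonempty. The integral $I(c)=\int_0^1\Gamma(x,c)\,dx$ is nonempty, convex, compact and upper semi-continuous in $c$ [2], and it lies within distance $\|B\|_\infty$ of $c$. Kakutani's fixed point theorem, applied to $c\mapsto c+a-I(c)$, gives $a\in I(c)$ for some $c$. Integrating the corresponding selection of $\Gamma(\cdot,c)$ gives a solution.

REMARK 9. Condition (E) is not ellipticity of the whole system. In (9), take a point with $m_0(x)\neq0$, $|p|<1$ and $\Sigma'(p_1/\alpha)\neq0$. On the matrices $a\otimes(1,-1)$, the quadratic form of $D_PA$ equals $2a_2^2-ca_1a_2$ with $c\neq0$. So the Legendre–Hadamard condition fails. At the same point $D_PA$ is not symmetric, so there is no potential. Both properties pass to the systems of Lemma 5. Theorem 6 does not decide solvability for Legendre–Hadamard systems or for Euler–Lagrange systems.

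## 3. Behavior of the solution

We now let (VI) depend on $\mu\in\mathbb R$, through the operator or through the constraints. For a fixed $\varepsilon>0$, consider two types of families, both with $B\in C_b^\infty$ and $\operatorname{Lip}B\leqslant1+\varepsilon$:

(I) $n=2$, $K=H_0^1(\Omega)^2$, and $B=B(\mu,x,P)$ has property (b) of Lemma 4;

(II) $n=4$, $B=B(P)$ satisfies (E), and $K(\mu)=\varphi^0+\mu\varphi^1+H_0^1(\Omega)^4$, where $\varphi^0,\varphi^1$ are polynomial maps of degree at most $2$.

Let $S(\mu)$ be the solution set. By coercivity, solutions stay bounded in $H^1$ when $\mu$ stays bounded.

LEMMA 10. *Let $G\subset\mathbb R\times\mathcal C$ be a $G_\delta$ set. For each of the types (I) and (II), there exist a family and a continuous linear functional $\Lambda$ that, for every $\mu$, maps $S(\mu)$ bijectively onto $\{\tau\mid(\mu,\tau)\in G\}$.*

*Proof.* By Lemmas 4 and 5, it suffices to find an admissible sequence such that $\tau=\sum c_j(\mu,\tau)^2$ holds exactly on $G$.

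Write $G=\bigcap_{k\geqslant1}O_k$, with $O_k$ open in $\mathbb R^2$. A Whitney covering [16, Chapter VI] gives functions $g_{ki}\in C_c^\infty(O_k)$ with $\sum_ig_{ki}^2=\mathbf 1_{O_k}$. For each $k$, the number of these functions that are nonzero at a point is bounded by an absolute constant. (If $O_k=\mathbb R^2$, use the unit grid.)

Enumerate the pairs $(k,i)$ by $j\geqslant1$. Choose smooth $\xi_j:\mathbb R\to[0,1]$, equal to $1$ on $\mathcal C$ and supported within distance $1/j$ of $\mathcal C$. Put
$$f_j(\mu,\tau)=2^{-k/2}g_{ki}(\mu,\tau)\,\xi_j(\tau),\qquad\Psi=\sum_jf_j^2 .$$
The sequence $(f_j)$ is admissible. For $\tau\in\mathcal C$ we have $\Psi=\sum_k2^{-k}\mathbf 1_{O_k}$. For $\tau\notin\mathcal C$ only finitely many $k$ contribute, so $\Psi<1$. Thus $\Psi\leqslant1$, with equality exactly on $G$.

Take $f_0\in C_c^\infty(1,4)$ with $f_0(\tau)^2\leqslant\tau-1$ for $\tau\geqslant1$ and with equality on $[2,3]$. Let $(c_j)$ consist of $f_0$, the $f_j$ and the functions $d_j$ of (14). This sequence is admissible. For $\tau<2$ we have $\sum c_j^2\geqslant2>\tau$. For $\tau\geqslant2$ we have
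$$\sum_jc_j^2=f_0^2+\Psi\leqslant\tau,$$
with equality exactly on $G$. □

Recall that a subset of $\mathbb R$ is *analytic* if it is empty or a continuous image of a Polish space. We use the following facts from [8, §§13–15]. A nonempty analytic set is a continuous image of $\mathbb N^{\mathbb N}$. A Borel set is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$. Continuous injective images of Polish spaces are Borel. There exist analytic sets that are not Borel.

THEOREM 11. *Let $E\subset\mathbb R$, and fix either of the types (I), (II).*

*(a) There is a family of this type with $\{\mu\mid S(\mu)\neq\emptyset\}=E$ if and only if $E$ is analytic.*

*(b) There is a family of this type with exactly one solution for $\mu\in E$ and none for $\mu\notin E$ if and only if $E$ is Borel.*

*Proof.* The graph of $S$ is norm closed in $\mathbb R\times H^1(\Omega)^n$, so it is a Polish space. Its projection to $\mathbb R$ is analytic, and it is Borel if the projection is injective. This proves necessity in (a) and (b).

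Conversely, write $E=g(Y)$, where $Y\subset\mathbb N^{\mathbb N}$ is closed and $g$ is continuous; in case (b), take $g$ injective. Identify $\mathbb N^{\mathbb N}$ with a $G_\delta$ subset of $\mathcal C$. The set
$$G=\{(g(\tau),\tau)\mid\tau\in Y\}$$
is closed in $\mathbb R\times Y$, so it is a $G_\delta$ subset of $\mathbb R\times\mathcal C$. Lemma 10 gives the required family. □

For instance, one fixed system of four equations can be solvable with data $\varphi^0+\mu\varphi^1$ exactly when $\mu$ is rational, or exactly when $\mu$ lies in a certain non-Borel set.

Finally, existence and uniqueness for every parameter do not imply the closedness property studied in [6].

THEOREM 12. *For each of the types (I), (II), there is a family with $S(\mu)=\{u(\mu)\}$ for every $\mu\in\mathbb R$ and with the following property. For every $\mu_0$ there is a sequence $\mu_k\to\mu_0$ such that $u(\mu_k)$ converges weakly in $H^1$ to a function that is not in $S(\mu_0)$.*

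*Proof.* Let $r_1,r_2,\dots$ enumerate $\mathbb Q$ and put
$$G=\big((\mathbb R\setminus\mathbb Q)\times\{3\}\big)\cup\{(r_j,\,2+3^{-j})\mid j\geqslant1\}\subset\mathbb R\times\mathcal C .$$
The first set is $G_\delta$. The second is discrete, hence open in its closure, hence $G_\delta$. So $G$ is a $G_\delta$ set, and each of its sections has one point.

Lemma 10 gives a family with a unique solution $u(\mu)$, where $\Lambda u(\mu)=3$ for irrational $\mu$ and $\Lambda u(\mu)\leqslant\frac73$ for rational $\mu$. Approach $\mu_0$ through irrationals if it is rational, and through rationals otherwise. The solutions are bounded, so a subsequence converges weakly to some $u^*$. Then $|\Lambda u^*-\Lambda u(\mu_0)|\geqslant\frac23$, and therefore $u^*\notin S(\mu_0)$. □
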